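# Differentially Private Chi-squared Test with Near-Optimal Type-II Error by Tail Folding Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest type-II error of an unbiased $\epsilon$-differentially private test of independence in a $2\times2$ table, up to a factor that depends on neither the sample size $N$ nor the alternative. The error is of order $\mathbb E\exp(-\epsilon d)$, where $d$ is the number of records that must be changed to overturn a rejection by the ordinary $\chi^2$ test. A single test, the *tail folding mechanism*, attains this order at every alternative. It has exact size, is unbiased, and needs no public marginals. As a consequence, we improve the $\exp(-\Theta(\sqrt N))$ error bound of the unit circle mechanism of Kakizaki, Fukuchi and Sakuma. The exponent grows by a factor of $\sqrt2$ for equal marginals and by an unbounded factor for rare attributes. We prove that the new exponent is optimal.

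## 1. Introduction

Tests of independence are often run on records that must stay confidential. In genome-wide association studies, for instance, summary statistics can reveal whether a person took part (Homer et al., 2008). Differential privacy (DP) (Dwork et al., 2006) limits such disclosure by randomizing the outcome of the test. The question is how much power this must cost.

Private $\chi^2$ tests have mostly been built by adding noise to the cell counts (Wang et al., 2015; Gaboardi et al., 2016; Rogers & Kifer, 2017) or to a test statistic (Uhler et al., 2013; Kim & Schrab, 2025). Kakizaki et al. (2017) isolated the contribution of the noise to the type-II error, which they called the $\gamma$ error. Their main result, Theorem 7, shows that it decays exponentially in $\sqrt N$ for their unit circle mechanism. This leaves open the best exponent and, more importantly, the best type-II error itself. We address both, in three steps.

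First, we construct a test $u^*$ that is $\epsilon$-DP even when only $N$ is public, has type-I error exactly $\alpha$, and is unbiased. Its acceptance probability decays at the full rate $e^{-\epsilon}$ per record of distance $d$ from the boundary of the $\chi^2$ test (Theorems 1 and 2).

Second, we prove a matching lower bound (Theorem 4). Write $\beta_P$ for the type-II error at $P$. Our main result is that, for every $N$ and every alternative $P$,

$$
K^{-1}\,\mathbb E_P e^{-\epsilon d}\ \le\ \inf_u\beta_P(u)\ \le\ \beta_P(u^*)\ \le\ K\,\mathbb E_P e^{-\epsilon d}. \tag{1}
$$

The infimum runs over all unbiased level-$\alpha$ $\epsilon$-DP tests, including those designed for $P$. The factor $K$ depends only on $\alpha$ and $\epsilon$. Both sides use the same sample size, privacy budget and level. This matters because the error is exponentially small in $N$, so a constant-factor loss in $N$ or $\epsilon$ can change it by an exponential factor.

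Third, we obtain the optimal exponent of the $\gamma$ error. In the setting of Kakizaki et al. (2017), it exceeds theirs for all nondegenerate marginals (Theorem 3). We also obtain the optimal exponent of the total type-II error. The lower bounds for these two exponents do not require unbiasedness (Theorem 5).

## 2. Preliminaries

### 2.1. Tables and Differential Privacy

A sample of $N\ge2$ records in $\{0,1\}^2$ gives a table $c=(c_{11},c_{10},c_{01},c_{00})$. Its row totals are $M_1=c_{11}+c_{10}$ and $M_0=N-M_1$. Its column totals are $N_1=c_{11}+c_{01}$ and $N_0=N-N_1$. Unless stated otherwise, our results hold in both of the following models.

- **Free model.** The records are i.i.d. with cell probabilities $P_{11},P_{10},P_{01},P_{00}$. Only $N$ is public, and adjacent samples differ in one record.
- **Case-control model.** The totals $N_0,N_1\ge1$ are fixed and public. The records are independent, and those in column $j$ have cell probabilities $P_{1j},P_{0j}$. Adjacent samples differ in one record, which stays in its column.

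In both models $P(c)\propto\prod_i P_i^{c_i}/c_i!$, with $i$ ranging over the cells. The number of changes needed to turn $c$ into $c'$ is $\operatorname{dist}(c,c')=\frac12\|c-c'\|_1$.

We describe a test by its probability $u(c)$ of accepting the null hypothesis, and put $\beta_P(u)=\mathbb E_Pu$. This loses no generality, since randomly permuting the records (within columns in the case-control model) preserves privacy and power. The test is $\epsilon$-DP if and only if, for all adjacent $c,c'$,

$$
u(c)\le e^\epsilon u(c'),\qquad 1-u(c)\le e^\epsilon(1-u(c')). \tag{2}
$$

Fix $\alpha\in(0,1)$ and any $\epsilon_0>0$, and let $0<\epsilon\le\epsilon_0$. The letter $C$ denotes positive constants that depend only on $\alpha$ and $\epsilon_0$. The letter $K$ denotes a quantity of the form $(2+1/\epsilon)^C$.

### 2.2. $\chi^2$-Test of Independence

The null hypothesis $H_0$ is $P_{11}P_{00}=P_{10}P_{01}$. Put

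$$
m=\frac{M_1N_1}{N},\qquad T=c_{11}-m=\frac{c_{11}c_{00}-c_{10}c_{01}}N,\qquad \sigma^2=\frac{M_0M_1N_0N_1}{N^3}.
$$

Then $\chi^2=T^2/\sigma^2$, read as $0$ if $\sigma=0$. The non-private test rejects when $\chi^2>\tau=z^2$, where $z=\Phi^{-1}(1-\alpha/2)$.

A *fiber* is the set of tables with given marginals. We index it by $h=c_{11}\in\{h_{\min},\dots,h_{\max}\}$. Consecutive tables differ by $v=(1,-1,-1,1)$ and are at distance two. Under $H_0$, the conditional law of $H=c_{11}$ on a fiber is $Q(h)\propto\binom{N_1}{h}\binom{N_0}{M_1-h}$, with mean $m$. Under $P$ with positive cells it is proportional to $Q(h)\omega^h$, where $\omega=P_{11}P_{00}/(P_{10}P_{01})$.

The second formula for $T$ shows that

$$
T(c)\ge1\quad\Longrightarrow\quad \frac{Q(h-1)}{Q(h)}=\frac{c_{11}c_{00}}{(c_{10}+1)(c_{01}+1)}\ge1. \tag{3}
$$

Thus $Q$ is nonincreasing from $\lceil m\rceil$ on. By symmetry it is nondecreasing up to $\lfloor m\rfloor$.

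### 2.3. Unbiased Tests

A test is *unbiased of level $\alpha$* if it rejects with probability at most $\alpha$ under every null distribution and at least $\alpha$ under every alternative. This is the class in which the randomized two-sided Fisher test is uniformly most powerful. Every test in it is *balanced*, meaning that on every fiber

$$
\mathbb E_Q\,u=1-\alpha,\qquad \mathbb E_Q[(H-m)u]=0. \tag{4}
$$

The argument is classical (Lehmann & Romano, 2005, Chapter 4). Tilt a null distribution by $\omega^{c_{11}}$. The acceptance probability has its maximum $1-\alpha$ at $\omega=1$. Hence $u-1+\alpha$ and $(u-1+\alpha)c_{11}$ have mean zero under every null distribution with positive cells. Completeness of the marginals gives (4).

## 3. Power of Existing DP $\chi^2$ Tests

### 3.1. Unit Circle Mechanism

For $\gamma>0$, define the $\gamma$ error of a test on a fiber by

$$
E(\gamma,u)=\max\{u(c): c\text{ in the fiber},\ \chi^2(c)>\tau+\gamma\},
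$$

with $\max\emptyset=0$. Under any distribution, this bounds the probability of acceptance given the marginals and the event $\chi^2>\tau+\gamma$.

Write $p=M_1/N$, $q=N_1/N$, $\bar p=1-p$ and $\bar q=1-q$. Kakizaki et al. (2017) work with public column totals and an adjusted threshold $\hat\tau\ge\tau$. Their Theorem 7 bounds the acceptance probability on $\chi^2>\hat\tau+\gamma$ by an expression that is no smaller than $\frac12\exp(-\epsilon\Gamma_{\rm UC}\sqrt N)$, where

$$
\Gamma_{\rm UC}=\frac12\sqrt{\frac{q\bar q}{q^2+\bar q^2}}\left(\sqrt{\tau+4p\bar p\gamma}-\sqrt\tau\right). \tag{5}
$$

They calibrate the level by Monte Carlo sampling from the fitted null distribution. For this step, their privacy proof treats all four marginals as public.

### 3.2. Other Tests of Independence

Rogers & Kifer (2017) design private statistics with $\chi^2$ limits. Kim & Schrab (2025) give private permutation tests that are valid at every sample size, and prove minimax separation rates up to constants. Sun & Reiter (2025) calibrate a private test of Fisher's sharp null from noisy counts.

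The closest work on optimality is that of Awan & Vadhan (2023). For the difference of two proportions, they show that a uniformly most powerful unbiased DP test does not exist in general. They derive one under a weaker, "semi-private" constraint, and compare a DP test with it by simulation. Cho & Awan (2024) give a one-sided analogue for tables whose marginals are released. We know of no earlier comparison of the form (1) for this problem.

### 3.3. Simple and One-Parameter Hypotheses

Exactly optimal DP tests are known for one binomial proportion (Awan & Slavković, 2018; 2020). For two simple hypotheses, Canonne et al. (2019) determine the sample complexity up to constants. Jacobsen et al. (2026) express the optimal rate of private e-values as a minimum of $\mathrm{KL}+\epsilon\,\mathrm{TV}$, and Theorem 5(ii) has the same form. Chen et al. (2026) obtain asymptotically efficient tests for simple and monotone likelihood ratio hypotheses under Gaussian DP.

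## 4. Tail Folding Mechanism

We first describe the distance that governs the type-II error. We then construct an auxiliary unbiased test and modify its tails so that they decay with this distance.

### 4.1. Geometry of the Rejection Region

The rejection region of the $\chi^2$ test has two parts, $R_\pm=\{\pm T>z\sigma\}$. Define

$$
d(c)=\max\{\operatorname{dist}(c,R_+^{\,\complement}),\ \operatorname{dist}(c,R_-^{\,\complement})\},\qquad \rho(c)=|T|-z\sigma,\qquad \zeta=1+z/2.
$$

The function $d$ vanishes outside $R_+\cup R_-$ and changes by at most one between adjacent tables. Distance to significance was used as a private score by Johnson & Shmatikov (2013). Asi & Duchi (2020) and D'Oliveira et al. (2021) study the optimality of distance-based mechanisms for releasing a given function of the data.

A *down move* is a change allowed by the model that takes one record from a diagonal cell ($11$ or $00$) to an off-diagonal cell.

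**Lemma 1.**

*(i) A down move within one column (or row) lowers $T$ by $1/N$ times the total of the other column (or row). It changes $\sigma^2$ by at most $1/4$, and hence changes $T-z\sigma$ by at most $\zeta$.*

*(ii) Every $c\in R_+$ can be taken out of $R_+$ by $d(c)$ down moves.*

*(iii) If a down move takes $c\in R_+$ to $c'$ with $T(c')\ge0$, then $d(c')\le d(c)$.*

*(iv) On $R_+\cup R_-$ we have $\rho/\zeta\le d\le2\rho+2$.*

See Appendix A for the proof.

### 4.2. An Auxiliary Interval Test

Let $F=F_\lambda$ be the Tulap distribution function of Awan & Slavković (2018). It satisfies $F(-y)=1-F(y)$, is linear on $[-\frac12,\frac12]$ with $F(-\frac12)=1/(1+e^\lambda)$, and obeys $1-F(y+1)=e^{-\lambda}(1-F(y))$ for $y\ge-\frac12$. It is continuous and strictly increasing, and

$$
F(y+1)=\min\{e^\lambda F(y),\ 1-e^{-\lambda}(1-F(y))\}. \tag{6}
$$

So two numbers in $(0,1)$ satisfy (2) in both directions with parameter $\lambda$ exactly when their preimages under $F$ differ by at most one.

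**Lemma 2.** *For each $\lambda>0$ and each fiber, there is a unique $(x,w)\in[h_{\min},h_{\max}]\times\mathbb R$ for which $u_\lambda(h)=F_\lambda(w-|h-x|)$ satisfies (4). The resulting test has the following properties.*

*(i) It is $\lambda$-DP.*

*(ii) If $u$ is balanced and $\lambda/2$-DP, then $\mathbb E_Q[\Psi(H)u_\lambda]\le\mathbb E_Q[\Psi(H)u]$ on every fiber, for every convex $\Psi:\mathbb R\to\mathbb R$.*

*(iii) If $\lambda\le2\epsilon_0$, then $|x-m|+|w-z\sigma|\le C/\lambda$ on every fiber.*

See Appendix B for the proof. The shape of $u_\lambda$ comes from the two-sided binomial test of Awan & Slavković (2020). Calibration on each fiber, and the comparison in (ii), follow the ideas of Awan & Vadhan (2023) and Cho & Awan (2024). Kim & Schrab (2025) also exploit the stability of a data-dependent critical value.

The interval test alone is far from optimal. By (iii), $u_\epsilon$ is of order $e^{-\epsilon\rho}$ in the rejection region, whereas $d$ can be about $2\rho$. For equal marginals, its $\gamma$ error decays even more slowly than the bound for the unit circle mechanism.

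### 4.3. Algorithm and Privacy Analysis

Algorithm 1 starts from $u_{\epsilon/2}$ and cuts its tails down to a function that decays at the full rate. Cutting destroys (4). The removed mass is therefore folded back onto two neighboring tables, with weights that restore both moments. This correction is small enough for the unused half of the budget to cover it.

---

**Algorithm 1** Tail Folding Mechanism

**Require:** table $c$, level $\alpha$, privacy budget $\epsilon$

1. Set $\lambda=\epsilon/2$. Let $L\ge2$ be the least integer with $\eta:=\sum_{j>L}je^{-\lambda(j-1)}\le\tanh(\epsilon/4)$.
2. On each fiber, compute $(x,w)$ and $u_\lambda$ from Lemma 2. Set $k_+=\lceil\max(m,x,x+w)\rceil+1$ and $k_-=\lfloor\min(m,x,x-w)\rfloor-1$.
3. Let $B$ be the set of tables, over all fibers, with $k_--L\le h\le k_++L$.
4. Set $u^*=\min\{u_\lambda,\ e^{-\epsilon\operatorname{dist}(\cdot,B)}\}$ and store $\delta=u_\lambda-u^*$.
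5. For each fiber, each sign, and each $h=k_\pm\pm j$ in the fiber with $j>L$:
   - add $j\,\delta(h)Q(h)/Q(k_\pm\pm1)$ to $u^*(k_\pm\pm1)$;
   - subtract $(j-1)\,\delta(h)Q(h)/Q(k_\pm)$ from $u^*(k_\pm)$.
6. Return acc with probability $u^*(c)$, and rej otherwise.

---

Only line 6 reads the data. The other lines solve two equations on each of $O(N^2)$ fibers and run one breadth-first search over $O(N^3)$ tables.

**Theorem 1.** *Algorithm 1 is $\epsilon$-DP and unbiased. Its type-I error equals $\alpha$ under every null distribution.*

See Appendix C for the proof.

### 4.4. Utility Analysis

**Theorem 2.** *Every table satisfies $u^*(c)\le Ke^{-\epsilon d(c)}$. Hence $\beta_P(u^*)\le K\,\mathbb E_Pe^{-\epsilon d}$ for every $N$ and $P$.*

Let $s=\max(q,\bar q)$ in the case-control model and $s=\max(p,\bar p,q,\bar q)$ in the free model.

**Theorem 3.** *On every fiber and for every $\gamma>0$,*

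$$
E(\gamma,u^*)\le Ke^{\epsilon\gamma/2}\exp(-\epsilon\Gamma\sqrt N),\qquad \Gamma=\frac{\sqrt{p\bar pq\bar q}}{s}\left(\sqrt{\tau+\gamma}-\sqrt\tau\right).
$$

Both theorems are proved in Appendix D. To compare with (5), take the case-control model and put $\kappa=4p\bar p\in(0,1]$. Then

$$
\frac{\Gamma}{\Gamma_{\rm UC}}=\frac{\sqrt{q^2+\bar q^2}}{\max(q,\bar q)}\cdot\frac{\sqrt{\tau+\kappa\gamma}+\sqrt\tau}{\sqrt{\kappa\tau+\kappa\gamma}+\sqrt{\kappa\tau}}>1 .
$$

The ratio is $\sqrt2$ at $p=q=\frac12$. It is about $2.8$ at $p=0.05$, $q=\frac12$, $\gamma=\tau$, and it grows like $p^{-1/2}$ as $p\to0$. We have not optimized $K$, so we do not claim a numerically smaller bound at small $N$.

## 5. Lower Bounds on the Type-II Error

### 5.1. Unbiased Tests at Every Sample Size

**Theorem 4.** *For every $N$, every $P$, and every unbiased level-$\alpha$ $\epsilon$-DP test $u$,*

$$
\beta_P(u)\ge K^{-1}\,\mathbb E_Pe^{-\epsilon d}.
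$$

*Consequently (1) holds, and $\beta_P(u^*)\le(2+1/\epsilon)^C\beta_P(u)$.*

See Appendix E for the proof. Group privacy would give the theorem at once if $u$ had to accept each boundary table with constant probability. But (4) constrains only averages, and a test may place its acceptance mass further out on the fiber. We follow each such displacement with a path of tables that starts at $c$. Along this path, the displacement costs the test exponentially more under $P$ than it saves.

### 5.2. Arbitrary Tests in Large Samples

**Theorem 5.** *Fix $\alpha$ and $\epsilon$. Let $u_N$ be $\epsilon$-DP tests whose type-I error has upper limit at most $\alpha$ under each fixed null distribution.*

*(i) Fix $p,q\in(0,1)$ and $\gamma>0$. In the case-control model assume $N_1/N\to q$. There are fibers with $M_1/N\to p$ and $N_1/N\to q$ on which*

$$
E(\gamma,u_N)\ge\exp\big(-(1+o(1))\,\epsilon\Gamma\sqrt N\big).
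$$

*(ii) In the free model, fix an alternative $P$ with positive cells. Let*

$$
D_\epsilon(P)=\min_{P',P^0}\{\mathrm{KL}(P'\|P)+\epsilon\,\mathrm{TV}(P',P^0)\}>0,
$$

*where $P'$ is any distribution on the cells and $P^0$ satisfies $H_0$. Then $\beta_P(u_N)\ge e^{-ND_\epsilon(P)-o(N)}$, while $\beta_P(u^*)=e^{-ND_\epsilon(P)+o(N)}$.*

See Appendix F for the proof. Part (i) shows that the exponent in Theorem 3 cannot be increased uniformly over any neighborhood of the marginals. Part (ii) shows that the total type-II error of Algorithm 1 decays exponentially in $N$ at the best possible rate.

## References

Asi, H. and Duchi, J. C. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

Awan, J. and Slavković, A. Differentially private uniformly most powerful tests for binomial data. In *NeurIPS*, 2018.

Awan, J. and Slavković, A. Differentially private inference for binomial data. *Journal of Privacy and Confidentiality*, 10(1), 2020.

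Awan, J. and Vadhan, S. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 51(2), 2023.

Bikelis, A. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.*, 6:323–346, 1966.

Canonne, C. L., Kamath, G., McMillan, A., Smith, A., and Ullman, J. The structure of optimal private tests for simple hypotheses. In *STOC*, 2019.

Chen, Y.-W., Pasupathy, R., and Awan, J. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.

Cho, Y. H. and Awan, J. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.

D'Oliveira, R. G. L., Médard, M., and Sadeghi, P. Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172, 2021.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Gaboardi, M., Lim, H., Rogers, R., and Vadhan, S. Differentially private chi-squared hypothesis testing: Goodness of fit and independence testing. In *ICML*, 2016.

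Homer, N., et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4(8), 2008.

Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K., and Ramdas, A. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.

Johnson, A. and Shmatikov, V. Privacy-preserving data exploration in genome-wide association studies. In *KDD*, 2013.

Kakizaki, K., Fukuchi, K., and Sakuma, J. Differentially private chi-squared test by unit circle mechanism. In *ICML*, PMLR 70:1761–1770, 2017.

Kim, I. and Schrab, A. Differentially private permutation tests. *Journal of the American Statistical Association*, 2025. arXiv:2310.19043.

Lehmann, E. L. and Romano, J. P. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

Rogers, R. and Kifer, D. A new class of private chi-square hypothesis tests. In *AISTATS*, 2017.

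Sun, Q. and Reiter, J. P. Differentially private tests of Fisher's sharp null hypothesis for binary outcomes. arXiv:2511.20884, 2025.

Uhler, C., Slavković, A., and Fienberg, S. E. Privacy-preserving data sharing for genome-wide association studies. *Journal of Privacy and Confidentiality*, 5(1), 2013.

Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 1982.

Wang, Y., Lee, J., and Kifer, D. Revisiting differentially private hypothesis tests for categorical data. arXiv:1511.03376, 2015.

## A. Proof of Lemma 1

Transposition preserves $T$ and $\sigma$, and so does exchanging both the rows and the columns. These symmetries map any down move to any other. Calculations for a single move therefore need only treat $11\to01$.

**(i)** We have $NT=c_{11}N_0-c_{10}N_1$, which the move lowers by $N_0$. The product $M_0M_1$ changes by at most $N$, and $N_0N_1\le N^2/4$. So $\sigma^2$ changes by at most $1/4$, and $\sigma$ by at most $1/2$.

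We also need that *a down move never enters $R_+$ from outside*. Let $c\in R_+$ and apply the reverse move $01\to11$. Since $0<NT\le M_1N_0$, this multiplies $T$ by at least $(M_1+1)/M_1$. It multiplies $\sigma^2$ by at most the same factor, so the new table is in $R_+$.

**(ii)** Among the tables outside $R_+$ nearest to $c$, choose $a$ with $a_{11}+a_{00}$ least.

Suppose $a_i>c_i$ for a diagonal cell $i$. The down move from $i$ within its column keeps $a$ outside $R_+$, does not increase the distance to $c$, and lowers $a_{11}+a_{00}$. This is a contradiction, so $a_i\le c_i$ on the diagonal. In the case-control model it follows that $a_o\ge c_o$ for both off-diagonal cells $o$.

In the free model, suppose $a_o<c_o$. If $a$ has a diagonal record, moving it to $o$ gives the same contradiction. Otherwise, moving a record from the other off-diagonal cell to $o$ gives a strictly closer table with $T\le0$, again a contradiction.

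Thus $a\le c$ on the diagonal and $a\ge c$ off it. So $a$ is reached from $c$ by $\operatorname{dist}(c,a)=d(c)$ down moves.

**(iii)** Let the move be $i\to o$, and let $a\notin R_+$ be nearest to $c$. If $a_i\ge1$, the same move applied to $a$ gives a table outside $R_+$ at distance $d(c)$ from $c'$. If $a_i=0$, then $c_i>a_i$, and so $\operatorname{dist}(c',a)\le\operatorname{dist}(c,a)$. Finally, $c'\notin R_-$.

**(iv)** Exchanging the rows reduces the claim to $R_+$. The lower bound follows from (i) and (ii). For the upper bound, subtract $v$ from $c$ a total of $\lceil\rho\rceil$ times. Each subtraction is possible because $T>0$ before it, and it lowers $T$ by one without changing $\sigma$. ∎

## B. Proof of Lemma 2

Write $b_\pm=x\pm w$, so that $w-|h-x|=\min(b_+-h,\,h-b_-)$. Put $y_0=F^{-1}(1-\alpha)$. For two pairs $(x,w)$ and $(x',w')$, with tests $u$ and $u'$, the difference $u'-u$ has the sign of

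$$
G(h)=w'-w+|h-x|-|h-x'|.
$$

The function $G$ is nondecreasing if $x'\ge x$ and nonincreasing if $x'\le x$. It equals $b_--b'_-$ for $h\le\min(x,x')$ and $b'_+-b_+$ for $h\ge\max(x,x')$.

**Existence and uniqueness.** For each $x$, the first equation in (4) determines a unique $w$, continuous in $x$. The left side of the second equation is at most $0$ at $x=h_{\min}$ and at least $0$ at $x=h_{\max}$. So a solution exists.

For two solutions, monotonicity of $G$ gives a real $y$ such that $(u'-u)(h-y)$ has one sign on the fiber. Its mean is zero by (4). Hence $u'=u$ except possibly at $h=y$, and equality of means covers that point too. Evaluating $G$ at $h_{\min}$ and $h_{\max}$ gives $b'_\pm=b_\pm$.

**(i)** We first show that $b_-$ and $b_+$ do not decrease when $M_1$ increases by one with $N_1$ fixed. Primes refer to the new fiber, and $\bar u=u_\lambda-(1-\alpha)$.

On a fiber with at most two tables, (4) forces $\bar u=0$, so $b_-=h_{\min}-y_0$ and $b_+=h_{\max}+y_0$. Both $h_{\min}$ and $h_{\max}$ are nondecreasing in $M_1$. This settles the case where both fibers have at most two tables.

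On any fiber, $w\ge y_0$ by (4), and $\bar u(h)$ has the sign of $(w-y_0)^2-(h-x)^2$. Multiplying these two quantities and using (4) gives $\mathbb E_Q[\bar uH^2]\le0$. The inequality is strict if the fiber has at least three tables.

Suppose one of the two fibers has at least three tables. Then $N_0\ge2$, and we can define the distribution

$$
\tilde Q(h)\propto\binom{N_1}h\binom{N_0-1}{M_1-h}\propto(N_0-M_1+h)\,Q(h)\propto(M_1+1-h)\,Q'(h).
$$

By (4), both $\bar u$ and $\bar u'$ have mean zero under $\tilde Q$. Also by (4), $\mathbb E_{\tilde Q}[\bar uH]$ is a positive multiple of $\mathbb E_Q[\bar uH^2]$, and $\mathbb E_{\tilde Q}[\bar u'H]$ is a negative multiple of $\mathbb E_{Q'}[\bar u'H^2]$. Therefore

$$
\mathbb E_{\tilde Q}[\bar u'-\bar u]=0,\qquad \mathbb E_{\tilde Q}[(\bar u'-\bar u)H]>0 .
$$

If $G$ were nonincreasing, then $(\bar u'-\bar u)(h-y)\le0$ on the support of $\tilde Q$ for some $y$, which contradicts this display. So $G$ is nondecreasing. The first equation then forces $b_--b'_-\le0\le b'_+-b_+$, as claimed.

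Exchanging the columns replaces $h$ by $M_1-h$ and, by uniqueness, $b_\pm$ by $M_1-b_\mp$. So $M_1-b_\pm$ is also nondecreasing in $M_1$, and the increments of $b_\pm$ lie in $[0,1]$. By transposition the same holds for increments of $N_1$.

A down move either lowers both $c_{11}$ and one of $M_1,N_1$ by one, or fixes $c_{11}$ and raises one of $M_1,N_1$ by one. In both cases $c_{11}-b_\pm$ falls by an amount in $[0,1]$. Any other change of one record is a reversed down move, or a combination of one down move and one reversed down move. Hence $\min(b_+-c_{11},\,c_{11}-b_-)$ changes by at most one between adjacent tables, and (6) gives (i).

**(ii)** By (2) and (4), $u$ takes values in $(0,1)$. Consecutive tables of a fiber are at distance two, so $g=F^{-1}\circ u$ is 1-Lipschitz on the fiber. Extend $g$ to $\mathbb R$ by linear interpolation, keeping it constant beyond the ends.

The function $w-|h-x|-g(h)$ is nondecreasing up to $x$, nonincreasing after $x$, and tends to $-\infty$ in both directions. If it is nowhere positive, then $u_\lambda=u$ on the fiber, because the means agree. Otherwise it is nonnegative exactly on an interval $[y_1,y_2]$ with $y_1<y_2$.

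Let $\ell$ be the affine function that agrees with $\Psi$ at $y_1$ and $y_2$. By convexity, $(u_\lambda-u)(\Psi-\ell)\le0$ on the fiber. By (4), $\mathbb E_Q[(u_\lambda-u)\ell(H)]=0$. This gives (ii).

**(iii)** For $\lambda\le2\epsilon_0$, the definition of $F$ and (6) give

$$
\min\{F(y),1-F(y)\}\asymp e^{-\lambda|y|},\qquad F(y+1)-F(y)\asymp\lambda e^{-\lambda|y|}, \tag{7}
$$

where $\asymp$ means equality up to a factor $C$.

We use two published facts. First, a hypergeometric variable has the law of a sum $\sum_jY_j$ of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Here its variance is $\tilde\sigma^2=\sigma^2N/(N-1)$, so $\sigma\le\tilde\sigma\le\sigma+1$.

Second, let independent centered variables have total variance $\tilde\sigma^2>0$ and total third absolute moment $\mu_3$. The distribution function of their standardized sum differs from $\Phi(y)$ by at most an absolute constant times $\mu_3\tilde\sigma^{-3}(1+|y|^3)^{-1}$ (Bikelis, 1966). For Bernoulli summands, $\mu_3\le\tilde\sigma^2$.

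*Case 1: $\lambda\tilde\sigma\ge C_0$, for a sufficiently large constant $C_0$.* Let $X=(H-m)/\tilde\sigma$. For an interval $J$, let $\mathcal G(J)=(\int_Jd\Phi,\int_Jy\,d\Phi)$. The second fact and integration by parts show that $(\Pr[X\in J],\mathbb E[X1_{X\in J}])$ is within $C/\tilde\sigma$ of $\mathcal G(J)$.

The test accepts when $H\in[b_-+Z,\,b_+-Z]$, with $Z\sim F$ independent of $H$. By (7), $\mathbb E|Z|\le C/\lambda$. Also, $|\mathcal G(J)-\mathcal G(J')|$ is at most a constant times the length of $J\triangle J'$. Thus (4) implies

$$
|\mathcal G(J_0)-(1-\alpha,0)|\le\frac{C}{\lambda\tilde\sigma},\qquad J_0=\Big[\frac{b_--m}{\tilde\sigma},\frac{b_+-m}{\tilde\sigma}\Big].
$$

For large $C_0$, the interval $J_0$ is therefore nonempty. As a function of the endpoints, $\mathcal G$ is continuous on the compact set $-\infty\le y_1\le y_2\le\infty$. It takes the value $(1-\alpha,0)$ only at $(-z,z)$, where its Jacobian determinant is $-2z\Phi'(z)^2\ne0$. By compactness and the inverse function theorem, the endpoints of $J_0$ are within $C/(\lambda\tilde\sigma)$ of $-z$ and $z$. This proves (iii) in Case 1.

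*Case 2: $\lambda\tilde\sigma<C_0$.* Chebyshev's inequality gives $|H-m|\le C/\lambda$ with probability at least $1-\frac12\min(\alpha,1-\alpha)$. The function $w-|h-x|$ is 1-Lipschitz, so the first equation in (4) and (7) imply

$$
\big|\,w-|m-x|\,\big|\le C/\lambda. \tag{8}
$$

It remains to show $|x-m|\le C/\lambda$. If $\tilde\sigma=0$, then $x=m$. Otherwise put $\Delta(h)=u_\lambda(h+1)-u_\lambda(h)$. We use an identity familiar from Stein's method, obtained by conditioning on $H-Y_j$:

$$
0=\operatorname{Cov}(u_\lambda(H),H)=\sum_j\operatorname{Var}(Y_j)\,\mathbb E\Delta(H-Y_j)=\tilde\sigma^2\,\mathbb E\Delta(H^*).
$$

Here $H^*=H-Y_I$, for an independent index $I$ with $\Pr[I=j]\propto\operatorname{Var}(Y_j)$. We have $\mathbb E|H^*-m|\le r:=1+\tilde\sigma\le C/\lambda$.

Suppose $x-m>2r+1$. With probability at least $\frac12$ we have $|H^*-m|\le2r$, and then $\Delta(H^*)\ge\lambda/C$ by (7) and (8). On the other hand, $\Delta\ge-C\lambda$ everywhere. Moreover, $\Delta(H^*)<0$ requires $H^*>x-1$, which has probability at most $r/(x-m-1)$. Since $\mathbb E\Delta(H^*)=0$, we get $x-m-1\le Cr$. So $x-m\le C/\lambda$ in every case. Exchanging the columns bounds $m-x$. ∎

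## C. Proof of Theorem 1

We treat the upper end of a fiber, since the lower end is symmetric. Write $k=k_+$. If some $k+j$ with $j>L$ lies in the fiber, then so do $k$ and $k+1$, and line 5 is well defined. The corrected tables at the two ends are distinct and belong to $B$.

**Privacy.** For $h\ge k$ we have $u_\lambda(h)=F(x+w-h)\le\frac12$ and $u_\lambda(h+1)=e^{-\lambda}u_\lambda(h)$. Also, $Q$ is nonincreasing there by (3). Since $0\le\delta\le u_\lambda$, the total correction at each of $k$ and $k+1$ is at most $\eta u_\lambda$ in absolute value.

Let $\tilde u$ be $u_\lambda$ plus the corrections of line 5. Then both $\tilde u/u_\lambda$ and $(1-\tilde u)/(1-u_\lambda)$ lie in $[1-\eta,1+\eta]$ at every table. In particular $0<\tilde u<1$. The choice of $L$ gives $(1+\eta)/(1-\eta)\le e^{\epsilon/2}$, so $\tilde u$ is $\epsilon$-DP by Lemma 2(i).

The corrections occur inside $B$ and the cutting occurs outside $B$. Therefore

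$$
u^*=\min\{\tilde u,\ e^{-\epsilon\operatorname{dist}(\cdot,B)}\}. \tag{9}
$$

Both functions in the minimum satisfy the first inequality in (2), and hence so does $u^*$.

For the second inequality, let $c,c'$ be adjacent. If $u^*(c)=\tilde u(c)$, then

$$
1-u^*(c)\le e^\epsilon(1-\tilde u(c'))\le e^\epsilon(1-u^*(c')).
$$

Otherwise $c\notin B$, so $u^*(c)\le\frac12e^{-\lambda L}\le1/(1+e^\epsilon)$. It follows that

$$
e^\epsilon(1-u^*(c'))\ge e^\epsilon(1-e^\epsilon u^*(c))\ge1-u^*(c).
$$

**Size and unbiasedness.** Cutting at $h=k+j$ and making the associated corrections changes $\mathbb E_Q[\Psi(H)u_\lambda]$ by

$$
\delta(h)Q(h)\,\big[j\Psi(k+1)-(j-1)\Psi(k)-\Psi(k+j)\big].
$$

This is zero for affine $\Psi$ and nonpositive for convex $\Psi$. So $u^*$ is balanced, and its type-I error is exactly $\alpha$.

Now apply Lemma 2(ii) to the constant test $1-\alpha$ with $\Psi(h)=\omega^h$. On every fiber,

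$$
\mathbb E_Q[\omega^Hu^*]\le\mathbb E_Q[\omega^Hu_\lambda]\le(1-\alpha)\,\mathbb E_Q\,\omega^H .
$$

Hence $\beta_P(u^*)\le1-\alpha$ for all $P$ with positive cells, and by continuity for all $P$. ∎

## D. Proofs of Theorems 2 and 3

**Theorem 2.** Summing the series in line 1 shows that $L\le(C/\epsilon)\log(2+1/\epsilon)$. For $a\in B$, Lemma 2(iii) gives $\rho(a)\le L+C/\epsilon$. Lemma 1(iv) then gives $\epsilon\,d(a)\le C\log(2+1/\epsilon)$. Since $d$ is 1-Lipschitz, $\operatorname{dist}(c,B)\ge d(c)-\max_{a\in B}d(a)$. The claim follows from (9). ∎

**Theorem 3.** Let $\chi^2(c)>\tau+\gamma$, and assume by symmetry that $c\in R_+$. Write $d=d(c)$, $\sigma=\sigma(c)$ and $y=\sqrt{\tau+\gamma}-z$. Then $\sigma y/s=\Gamma\sqrt N$ and $y^2+2zy=\gamma$. By Theorem 2, it suffices to show $d\ge\sigma y/s-\gamma/2$.

Let $a\notin R_+$ be reached from $c$ by $d$ down moves. Each marginal changes by at most $d$ along the way. Lemma 1(i) gives

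$$
T(a)\ge T(c)-d\Big(s+\frac dN\Big),\qquad \sigma(a)\le\sqrt{\sigma^2+d/4}\le\sigma+\frac{d}{8\sigma}.
$$

Since $T(a)\le z\sigma(a)$ and $T(c)>(z+y)\sigma$,

$$
\sigma y\le sd+\frac{d^2}N+\frac{zd}{8\sigma}.
$$

We may assume $d\le\sigma y/s$, and so $d\le2\sigma y$ because $s\ge\frac12$. As $\sigma^2\le N/16$, the last two terms sum to at most $y^2/4+zy/4\le\gamma/4$. Dividing by $s$ completes the proof. ∎

## E. Proof of Theorem 4

By continuity we may assume that all cells of $P$ are positive. Exchanging the rows if necessary, we may assume $\omega\ge1$. Put

$$
\beta=\beta_P(u),\qquad f(c)=P(c)e^{-\epsilon d(c)},\qquad \theta=\frac{\epsilon}{4\zeta},
$$

$$
W=\{\rho\le1+\zeta\},\qquad U=\{T>z\sigma+1\}.
$$

Every table lies in $W\cup R_-\cup U$. We must show $\sum_cf(c)\le K\beta$. The value of $K$ may increase from line to line.

**Step 1: two consequences of unbiasedness.** The test $u$ is balanced, so Lemma 2(ii) compares it with $u_{2\epsilon}$. By Lemma 2(iii) and (7), $u_{2\epsilon}\ge1/C$ on $W$. Taking $\Psi(h)=\omega^h$ on each fiber gives $\beta\ge\beta_P(u_{2\epsilon})$, and therefore

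$$
\sum_{c\in W}f(c)\le P(W)\le C\beta. \tag{10}
$$

For $a\in W$, let $\pi_j=Q(a_{11}+j)/Q(a_{11})$ on the fiber of $a$. Taking $\Psi(h)=(h-a_{11}+1)_+$ gives

$$
\sum_{j\ge0}(j+1)\,\pi_j\,u(a+jv)\ge u_{2\epsilon}(a)\ge1/C. \tag{11}
$$

The sum runs over those $j$ for which $a+jv$ is a table.

**Step 2: tails that can be summed along fibers.** Consider a fiber that meets $R_-$, and let $a$ be its table with $a_{11}=\lfloor m-z\sigma\rfloor$. Then $a\in W$, and the tables of $R_-$ in this fiber have the form $a-jv$ with $j\ge0$. By (3) and $\omega\ge1$, we have $P(a-jv)\le P(a)$. By Lemma 1(iv), $d(a-jv)\ge j/\zeta$. So $f(a-jv)\le e^{-4\theta j}P(a)$. Summing over $j$ and over fibers, (10) gives $\sum_{R_-}f\le K\beta$.

If $\omega\le e^\theta$, the same argument applies to $U$. With $a_{11}=\lceil m+z\sigma\rceil$ we get $f(a+jv)\le\omega^je^{-4\theta j}P(a)\le e^{-3\theta j}P(a)$, and the theorem follows. From now on, assume $\omega>e^\theta$.

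**Step 3: reduction to stable tables.** Call $c\in U$ *stable* if no down move multiplies $P(c)$ by more than $e^\theta$. Starting from any $c\in U$, make down moves that do so, until the table is stable or leaves $U$. The process ends because each move lowers $c_{11}+c_{00}$.

Let $c^*$ be the final table and $j$ the number of moves. By Lemma 1(i), $T$ stays positive throughout, so $c^*$ is stable or lies in $W$. By Lemma 1(iii), $f(c)\le e^{-\theta j}f(c^*)$.

Each cell moves by at most $j$ in a known direction, and three cells determine the fourth. So at most $(j+1)^3$ tables $c$ lead to a given pair $(c^*,j)$. Hence

$$
\sum_{c\in U}f(c)\le K\Big(P(W)+\sum_{c\text{ stable}}f(c)\Big). \tag{12}
$$

**Step 4: a path from each stable table.** Fix a stable $c$. Follow the path of Lemma 1(ii), and let $a$ be the last table before the path first leaves $U$. By Lemma 1(i), $a\in U\cap W$. Moreover, $a\le c$ on the diagonal, $a\ge c$ off it, and $n:=\operatorname{dist}(c,a)\le d(c)$.

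The *gap* of a cell $i$ is $g_i=|c_i-a_i|$. Name the diagonal cells $i,i'$ and the off-diagonal cells $o,o'$ so that $g_i\ge g_{i'}$ and $g_o\ge g_{o'}$. Then

$$
g_i+g_{i'}=g_o+g_{o'}=n,\qquad \min(g_i,g_o)\ge n/2.
$$

In the case-control model the two gaps in a column are equal, and we take $i$ and $o$ in the same column. So $i'\to o'$ is an allowed move in both models.

Put $n_1=\max(g_i,g_o)$ and $n_2=\max(g_{i'},g_{o'})$, so that $n_2\le n_1\le n$. With $\mathbf e$ denoting unit vectors, define

$$
a^j=a+jv,\qquad c^j=c+(j-n_1)_+(\mathbf e_i-\mathbf e_o)+(j-n_2)_+(\mathbf e_{i'}-\mathbf e_{o'}).
$$

For $j\le n_1$, the cells $i,o$ of $c^j$ equal those of $c$. For $j\ge n_1$,

$$
c^j_i\le a^j_i,\qquad c^j_o\ge a^j_o. \tag{13}
$$

The same statements hold for $i',o'$ with $n_2$. In particular, $c^j$ is a table whenever $a^j$ is. We claim that for all such $j\ge0$,

$$
P(c^j)\,u(c^j)\ \ge\ e^{\theta j}f(c)\,\pi_j\,u(a^j). \tag{14}
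$$

*Distance.* Let $j_1=\min(j,n_1)$ and $j_2=\min(j,n_2)$. Then

$$
2\operatorname{dist}(c^j,a^j)=|g_i-j_1|+|g_o-j_1|+|g_{i'}-j_2|+|g_{o'}-j_2|.
$$

Since $0\le j_1\le\max(g_i,g_o)$, the first two terms sum to $g_i+g_o-2\min(j_1,g_i,g_o)$. For the same reason, the last two sum to at most $g_{i'}+g_{o'}$. Therefore

$$
\operatorname{dist}(c^j,a^j)\le n-\min(j_1,n/2)\le d(c)-j_1/2.
$$

Iterating (2) gives

$$
u(c^j)\ge e^{-\epsilon d(c)+\epsilon j_1/2}\,u(a^j). \tag{15}
$$

*Probability.* For $0\le t<j$, factor

$$
\frac{P(c^{t+1})/P(c^t)}{\pi_{t+1}/\pi_t}=A_tA'_t,\qquad
A_t=\frac{a^t_i+1}{a^t_o}\times\begin{cases}1,&t<n_1,\\[4pt] \dfrac{P_i}{P_o}\,\dfrac{c^t_o}{c^t_i+1},&t\ge n_1,\end{cases}
$$

where $A'_t$ is defined in the same way from $i',o',n_2$. Put $r=a_i/(a_o+1)$ and $r'=a_{i'}/(a_{o'}+1)$. For $t<n_1$ we have $A_t\ge r$, and for $t\ge n_1$ we have $A_t\ge P_i/P_o$ by (13). Likewise, $A'_t\ge r'$ for $t<n_2$ and $A'_t\ge P_{i'}/P_{o'}$ for $t\ge n_2$.

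Since $T(a)>1$, (3) gives $rr'\ge1$. Since $T(c)>0$, we have $c_{i'}\ge1$, and stability of $c$ under the move $i'\to o'$ gives

$$
\frac{P_{i'}}{P_{o'}}\ge e^{-\theta}\frac{c_{i'}}{c_{o'}+1}\ge e^{-\theta}r'.
$$

Consequently,

$$
A_tA'_t\ge\begin{cases}rr'\ge1,&t<n_2,\\ e^{-\theta}rr'\ge e^{-\theta},&n_2\le t<n_1,\\ \omega\ge e^\theta,&t\ge n_1.\end{cases}
$$

Multiplying over $t<j$ yields $P(c^j)\ge P(c)\,\pi_j\,e^{\theta j-2\theta j_1}$. Together with (15) and $\epsilon/2\ge2\theta$, this proves (14).

**Step 5: summation.** By (11) and (14), every stable $c$ satisfies

$$
f(c)\le C\sum_j(j+1)e^{-\theta j}P(c^j)u(c^j).
$$

Each cell of $c^j$ differs from that of $c$ by at most $j$, upward on the diagonal and downward off it. So for fixed $j$, any table arises as $c^j$ for at most $(j+1)^3$ choices of $c$. Hence

$$
\sum_{c\text{ stable}}f(c)\le C\sum_{j\ge0}(j+1)^4e^{-\theta j}\,\beta\le K\beta.
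$$

Combining this with (10), Step 2 and (12) proves the lower bound. Theorems 1 and 2 then give (1). ∎

## F. Proof of Theorem 5

**(i)** Fix $t\in(0,z)$, and consider the null distribution with marginal probabilities $p,q$ (only $p$ in the case-control model). Take the event that $\chi^2>(z-t)^2$ and every cell is within $N^{2/3}$ of its mean. Its probability tends to a limit greater than $\alpha$. So for large $N$ it contains a table $a$ with $u_N(a)\ge\delta_t$, where $\delta_t>0$ does not depend on $N$. By symmetry, assume $T(a)>0$.

Choose the reversed down move for which the total in Lemma 1(i) is $(s+o(1))N$. This move leaves that total unchanged. Apply it to $a$

$$
n=\Big\lceil\big(\sqrt{\tau+\gamma}-z+2t\big)\sqrt{Np\bar pq\bar q}\,/s\Big\rceil
$$

times. This is possible because every cell has order $N$ and $n=O(\sqrt N)$.

The moves raise $T$ by $(s+o(1))n$, and $\sigma$ remains $(1+o(1))\sqrt{Np\bar pq\bar q}$. The resulting table $c$ therefore has $\sqrt{\chi^2(c)}\ge\sqrt{\tau+\gamma}+t-o(1)$, and its normalized marginals tend to $p,q$. By (2), $u_N(c)\ge\delta_te^{-\epsilon n}$. Letting $t\to0$ sufficiently slowly proves (i).

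**(ii)** The minimum defining $D_\epsilon(P)$ is attained by compactness, say at $(P',P^0)$. It is positive because $P$ violates $H_0$.

Under $P^0$, all cells are within $N^{2/3}$ of their means with probability tending to one. For large $N$, one such table $a$ has $u_N(a)\ge(1-\alpha)/2$. Choose a table $c$ within $O(1)$ of $NP'$. Stirling's formula and (2) give

$$
\beta_P(u_N)\ge P(c)\,e^{-\epsilon\operatorname{dist}(c,a)}u_N(a)\ge e^{-ND_\epsilon(P)-o(N)}.
$$

By Theorem 1, this lower bound also applies to $u^*$.

For the upper bound, Lemma 1(i) and (ii) show that each table $c$ is at distance $d(c)$ from a table $a$ with $|T(a)|\le z\sqrt N+1$. Let $P^a$ be the product of the marginals of $a/N$. Then $\mathrm{TV}(a/N,P^a)=2|T(a)|/N$, so

$$
d(c)\ge N\,\mathrm{TV}(c/N,P^a)-O(\sqrt N).
$$

Also $P(c)\le e^{-N\,\mathrm{KL}(c/N\|P)}$, and there are at most $(N+1)^3$ tables. Theorem 2 now gives

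$$
\beta_P(u^*)\le K(N+1)^3\exp\big(-ND_\epsilon(P)+O(\sqrt N)\big).\qquad∎
$$
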